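\documentclass[aps, pra, onecolumn, nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{physics}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\Ev}{\operatorname{ev}}
\newcommand{\choi}[1]{|#1\rangle\!\rangle}
\newcommand{\qf}[2]{\langle #1|#2|#1\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Cost of Learning the Closest Clifford, With and Without the Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the leading term in the query complexity of learning the Clifford closest to an unknown $n$-qubit unitary $U$. Suppose its process fidelity with $U$ is at least $1-\epsilon^2$ for a fixed $0<\epsilon<1$, and that it beats every other Clifford by a small fixed gap (which is automatic for $\epsilon<\sin(\pi/8)$). Then $(2+o(1))\,n/(1-\epsilon^2)$ queries to $U$ are necessary and sufficient to learn it with bounded error. If $U^\dagger$ may also be queried, the answer is $(2+o(1))\,n/\sqrt{1-\epsilon^2}$. Access to the inverse therefore lowers the leading constant at every fixed nonzero distance. The lower bounds hold for arbitrary adaptive algorithms with controlled queries, and the matching algorithms run in polynomial time.
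\end{abstract}

\maketitle

\section{Introduction}

Tomography of an arbitrary $n$-qubit unitary takes exponentially many queries, whereas a Clifford unitary $C$ can be identified with linearly many. Low \cite{low} did so with $4n+1$ queries, $2n$ of them to $C^\dagger$. Skaras and Ginsparg \cite{sg} eliminated the inverse at the price of two more queries, by applying $C$ to both halves of Bell states. Chang, Caro, Larocca and West \cite{cclw} have since shown that $2n+\Oh(1)$ forward queries suffice at constant failure probability, and that this dependence on $n$ is optimal.

The algorithm of ref.~\cite{sg} also tolerates perturbations. If the oracle is a unitary $U$ within a fixed distance $\epsilon<1/(2\sqrt2)$ of $C$, it finds $C$ with $\Oh(n\log n)$ queries, again without the inverse. The logarithm can be removed by running a robust stabilizer state learner \cite{gikl,cgyz} on the Choi state, and Dutt \emph{et al.}~\cite{djjmp} treat unitaries at any distance from the Clifford group. These results do not say how much a perturbation must cost, or whether the inverse remains dispensable in its presence. We know of no earlier lower bound for this problem beyond the one inherited from $\epsilon=0$.

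Here we answer both questions for every fixed $0<\epsilon<1$, assuming a small fixed gap between the closest Clifford and all others. The gap is automatic throughout the range treated in ref.~\cite{sg}. The optimal number of queries for success probability $2/3$ is
\begin{equation}
\frac{2n}{1-\epsilon^2}\pm\Oh(\sqrt n)\quad\text{given $U$},\qquad\qquad
\frac{2n}{\sqrt{1-\epsilon^2}}\pm o(n)\quad\text{given $U$ and $U^\dagger$}.
\label{eqn:Main}
\end{equation}
The overhead factor without the inverse is exactly the square of the overhead factor with it.

The lower bounds are the main contribution. For a channel that erases its input independently on each use, the first bound would follow by counting the unerased queries. A unitary makes the same error every time, however, and an algorithm can cause errors from different queries to interfere. We control this with a multiplicative adversary argument \cite{spalek} built on a sum-of-squares identity in the Clifford group algebra. The operator involved plays the part of the test function in the stabilizer state lower bound of ref.~\cite{cclw}. The errors are tracked by records in the style of compressed oracles \cite{zhandry,mh}. Our hard instances have biased random eigenphases, as do those with which Tang and Wright \cite{tw} proved that amplitude amplification needs inverses.

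The algorithms combine the twin circuit of ref.~\cite{sg} and the state learner of ref.~\cite{cclw} with two further known ideas: postselecting on stabilizers that have already been found \cite{cgyz}, and transducers \cite{bjy}. Transducers for amplitude amplification with reflection oracles appear in refs.~\cite{dlr,cag}. We need one with the optimal constant when calls to $U$ and $U^\dagger$ are counted individually.

\section{Background}

Let $d=2^n$, and let $\Pn$ be the Pauli group, including the phases $\pm1,\pm i$. For $d\times d$ matrices we use the normalized inner product $\langle A,B\rangle=\Tr[A^\dagger B]/d$ and its norm $\|A\|_2$. The operator norm is $\|A\|$, and $A^*$ is the entrywise conjugate. With $\ket{\Phi}=d^{-1/2}\sum_x\ket{x,x}$, the Choi vectors $\choi{A}=(A\otimes I)\ket{\Phi}$ have the same inner products as the matrices. The distance used in refs.~\cite{low,sg} is
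\[
D(U,C)=\sqrt{1-|\langle C,U\rangle|^2}.
\]

Throughout, we fix constants
\[
0<\epsilon<1,\qquad s=\sqrt{1-\epsilon^2},\qquad 0<\gamma\le s/4,
\]
on which implied constants may depend. In the \emph{closest Clifford problem}, we are promised that some Clifford $C$ satisfies
\begin{equation}
D(U,C)\le\epsilon,\qquad |\langle C',U\rangle|\le|\langle C,U\rangle|-\gamma\quad\text{for all Cliffords } C'\not\propto C.
\label{eqn:Promise}
\end{equation}
We must output $C$ up to phase with probability at least $2/3$. Queries are counted in the worst case.

Distinct stabilizer states have overlap at most $1/\sqrt2$, so the Choi states of distinct Cliffords are at angle at least $\pi/4$. If $\epsilon=\sin\vartheta$ with $\vartheta<\pi/8$, the triangle inequality for angles gives a gap of $\cos\vartheta-\cos(\pi/4-\vartheta)>0$. In that range the second condition in eq.~(\ref{eqn:Promise}) follows from the first for small enough $\gamma$.

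We use three results from the literature.
\begin{enumerate}
\item For a Clifford $C$ and a Pauli $P$, the matrix $CPC^T$ is a Pauli up to phase (Lemma 3 of ref.~\cite{sg}).
\item For $\delta<1/8$, a polynomial-time algorithm identifies any $N$-qubit stabilizer state from $N+\lceil\log_2(1/\delta)\rceil+4$ copies, with failure probability at most $\delta$ (Theorem 1 of ref.~\cite{cclw}).
\item For a Haar random $d\times d$ unitary $K$ and $k\le d$, the Weingarten formula \cite{cs} states that
\begin{equation}
\Ex\prod_{a=1}^k K_{i_aj_a}K^*_{i'_aj'_a}=\sum_{\pi,\pi'\in S_k}\mathrm{Wg}(\pi'\pi^{-1})\prod_{a=1}^k\delta_{i_a,i'_{\pi(a)}}\delta_{j_a,j'_{\pi'(a)}},
\label{eqn:Weingarten}
\end{equation}
where $\mathrm{Wg}$ is the convolution inverse of $\pi\mapsto d^{\mathrm{cycles}(\pi)}$.
\end{enumerate}

\section{Lower Bounds For Learning The Closest Clifford}

We first construct an operator that measures an algorithm's progress toward an exact Clifford. We then describe the hard instances, and finally compute how quickly the progress can grow on them. We call a quantity \emph{negligible} if it is at most $\mathrm{poly}(n)\,2^{-5\sqrt n}$, and we write $\approx$ for equality up to negligible norm.

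\subsection{A Progress Measure}

Let $G$ be the finite group generated by the Hadamard, phase and CNOT gates. It contains every Clifford with exactly eight phases. On $\mathbb{C}^G$ and the query register, define
\[
\rho(g)\ket{C}=|Cg^{-1}\rangle,\qquad \Ch=\sum_{C\in G}\ketbra{C}{C}\otimes C.
\]
Then $\rho$ is a unitary representation, and
\begin{equation}
\Ch^\dagger\rho(g)\Ch=\rho(g)\otimes g.
\label{eqn:Coproduct}
\end{equation}
Let $a,b$ range over the $2d^2$ anti-Hermitian elements of $\Pn$. Let $P$ range over the $2d^2$ Hermitian elements, and $Q$ over all elements of $\Pn$ that commute with $P$. The Pauli rotations and controlled Paulis
\[
\tau_a=\frac{I+a}{\sqrt2},\qquad g_{P,Q}=\frac{I+P}{2}+\frac{I-P}{2}\,Q
\]
belong to $G$. We set
\begin{equation}
R=2\sum_{P,Q}\rho(g_{P,Q})+\sum_{a,b}\rho(\tau_a\tau_b).
\label{eqn:R}
\end{equation}
The next Lemma says that a query can at most halve $R$, and that a query on half of a maximally entangled state halves it almost exactly. Learning will require $R$ to fall from about $d^4$ to about $d^2$, which accounts for the factor $2n$ in eq.~(\ref{eqn:Main}).

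\begin{lemma}
The operator $R$ is positive semidefinite, its diagonal entries are $\Oh(d^2)$, and the uniform superposition is an eigenvector with eigenvalue at least $d^4$. For each $\Bh\in\{\Ch,\Ch^\dagger\}$,
\begin{equation}
\Bh^\dagger R\Bh=\tfrac12R+\Omega,
\label{eqn:Halving}
\end{equation}
where $\Omega\succeq0$ commutes with $R$, and the normalized partial trace of $\Omega$ over the query register has norm $\Oh(d^2)$.
\label{lemma:SOS}
\end{lemma}

\begin{proof}
For fixed $P$, the map $Q\mapsto g_{P,Q}$ is a homomorphism on the centralizer of $P$. The sum of a unitary representation over a finite group is a positive multiple of a projector. Hence the first sum in eq.~(\ref{eqn:R}) is positive semidefinite, and so is
\[
R_1=\sum_{P,Q}\rho(g_{P,Q})\otimes Q.
\]
Since $\tau_a^{-1}=\tau_{-a}$, the second sum in eq.~(\ref{eqn:R}) is the square of a Hermitian operator, and
\[
R_2=\sum_a\rho(\tau_a)\otimes a
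\]
is Hermitian. The eigenvalue of $R$ on the uniform superposition is the number of terms, which exceeds $d^4$.

Each group element in eq.~(\ref{eqn:R}) has the form $g=(I+u_1+u_2+u_3)/2$, where $(u_1,u_2,u_3)$ is $(P,Q,-PQ)$ or $(a,b,ab)$. By eq.~(\ref{eqn:Coproduct}), eq.~(\ref{eqn:Halving}) holds for $\Bh=\Ch$ with
\[
2\Omega=\sum\rho(g)\otimes(u_1+u_2+u_3),
\]
summed with the multiplicities in eq.~(\ref{eqn:R}). Only $\Oh(d^2)$ terms have a scalar $u_j$. Only these contribute to the partial trace, and only these can have $g=I$. This proves both $\Oh(d^2)$ bounds.

To see that $\Omega\succeq0$, we sort the terms into three classes.
\begin{enumerate}
\item The triples $(P,Q,-PQ)$ with $Q$ Hermitian are closed under cyclic shifts, which preserve $g$. They contribute $6\sum\rho(g_{P,Q})\otimes Q$ to $2\Omega$.
\item The triples $(a,b,ab)$ with $ab=-ba$ are also closed under cyclic shifts. They contribute $3\sum\rho(\tau_a\tau_b)\otimes ab$.
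\item Commuting pairs $(a,b)$ correspond bijectively to pairs $(P,Q)=(ab,a)$ with $Q$ anti-Hermitian, and $\tau_a\tau_b=g_{P,Q}$. Each thus has total multiplicity three. By the symmetry $a\leftrightarrow b$, they contribute $6\sum\rho(g_{P,Q})\otimes Q+3\sum\rho(\tau_a\tau_b)\otimes ab$.
\end{enumerate}
Adding the classes gives
\begin{equation}
2\Omega=6R_1+3R_2^2\succeq0.
\end{equation}
The multiset of terms in eq.~(\ref{eqn:R}) is invariant under conjugation, so $R$ commutes with every $\rho(g)$ and hence with $\Omega$. The multiset is also invariant under inversion, so $R$ commutes with the map $\ket{C}\mapsto|C^{-1}\rangle$. That map exchanges $\Ch$ and $\Ch^\dagger$, which settles the case $\Bh=\Ch^\dagger$.
\end{proof}

We use a slowly varying function of $R$. Put
\[
\theta=n^{-1/2},\qquad \beta=d^2\,2^{10\sqrt n},\qquad \phi(x)=\left(\frac{\beta}{x+\beta}\right)^{\theta}.
\]

\begin{lemma}
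Let $j\ge0$ and $\Bh\in\{\Ch,\Ch^\dagger\}$, and let $\ket{\Phi}$ entangle the query register with any other register. Then
\begin{align}
\Bh^\dagger\phi(2^{-j}R)\Bh&\preceq2^\theta\phi(2^{-j}R),\label{eqn:Lipschitz}\\
\Bh^\dagger\phi(2^{-j}R)\Bh\ket{\Phi}&\approx\phi(2^{-j-1}R)\ket{\Phi},\label{eqn:Saturate}
\end{align}
where both sides of eq.~(\ref{eqn:Saturate}) are maps defined on $\mathbb{C}^G$.
\label{lemma:Weight}
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:SOS}, $\Bh^\dagger\phi(2^{-j}R)\Bh=\phi(2^{-j-1}R+2^{-j}\Omega)$, where $R$ and $\Omega$ are commuting and positive semidefinite. Eq.~(\ref{eqn:Lipschitz}) holds because $\phi$ decreases and $\phi(x/2)\le2^\theta\phi(x)$. For $x,y\ge0$ we have $0\le\phi(x)-\phi(x+y)\le\min(1,y/\beta)$. The difference $M$ of the two operators in eq.~(\ref{eqn:Saturate}) therefore satisfies $M^2\preceq\Omega/\beta$, so $\|M\ket{\Phi}\|^2=\Oh(d^2/\beta)=\Oh(2^{-10\sqrt n})$.
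\end{proof}

\subsection{Hard Instances}

Take $n$ large, and put $\sigma=s+1/n$ and $c=\sqrt{1-\sigma^2}$. Let $w_1,\ldots,w_d$ be the columns of a Haar random unitary. Let $\zeta_1,\ldots,\zeta_d$ be independent phases distributed according to the Poisson kernel, so that $\Ex\,\zeta_z^j=\sigma^{|j|}$ for all integers $j$. With $C$ uniform in $G$, the oracle is
\begin{equation}
U=CE,\qquad E=\sum_{z=1}^d\zeta_z\ketbra{w_z}{w_z}.
\label{eqn:Hard}
\end{equation}
For fixed $C,C'$ and $w$, the overlap $\langle C',U\rangle$ is an average of $d$ independent bounded terms, and its mean is $\sigma\langle C',C\rangle$. By Hoeffding's inequality it deviates by more than $1/n$ with probability at most $4e^{-d/(4n^2)}$. There are $2^{\Oh(n^2)}$ Cliffords, and $1/\sqrt2<3/4$. Hence $U$ satisfies the promise (\ref{eqn:Promise}) with probability $1-o(1)$.

The moments of $\zeta$ show that the Bernstein--Szeg\H{o} functions
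\[
e_0=1,\qquad e_\ell=\zeta^{\ell-1}(\zeta-\sigma)/c,\qquad e_{-\ell}=e_\ell^*\qquad(\ell\ge1)
\]
are orthonormal. They satisfy
\begin{equation}
\zeta e_0=\sigma e_0+ce_1,\qquad \zeta e_{-1}=ce_0-\sigma e_1,\qquad \zeta e_\ell=e_{\ell+1}\quad(\ell\ne0,-1).
\label{eqn:Shift}
\end{equation}
We regard the state of an algorithm as a square-integrable function of $(w,\zeta)$. On such functions define
\[
F_\ell=\sum_z\ketbra{w_z}{w_z}\otimes\ketbra{e_\ell}{e_0}_z,
\]
where the first factor acts on the query register and the second on the variable $\zeta_z$. Then $F_0$ is a projector, $F_\ell^\dagger F_\ell=F_0$, and eq.~(\ref{eqn:Shift}) remains true with $E$ in place of $\zeta$ and $F_\ell$ in place of $e_\ell$.

We describe these functions by a database with $d$ sites. Site $z$ is either empty or holds a \emph{record} $\ket{\ell_z,y_z,x_z}$, which consists of a nonzero integer \emph{color} and two $d$-dimensional \emph{slots}. These configurations form an orthonormal basis of the database. The linear map $\Ev$ sends a configuration to the function
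\[
\prod_{z\ \mathrm{occupied}}d\;e_{\ell_z}(\zeta_z)\,\langle y_z|w_z\rangle\langle w_z|x_z\rangle,
\]
and acts as the identity on all other registers. A \emph{sector} is a choice of occupied sites and their colors. Different sectors have orthogonal images under $\Ev$. All vectors below have norm $\Oh(1)$, and are supported on sectors with $\Oh(n)$ records and colors of size $\Oh(n)$.

For $\ell\ne0$, let $V_{\ell,z}$ vanish if site $z$ is occupied. Otherwise it acts on the query register and that site by
\[
V_{\ell,z}\ket{x}\ket{\text{empty}}=d^{-1/2}\sum_y\ket{y}\ket{\ell,y,x}.
\]
Put $V_\ell=d^{-1/2}\sum_zV_{\ell,z}$ and $V_0=I$. The definitions give
\begin{equation}
\Ev V_\ell=F_\ell\Ev\qquad(\ell\ne0).
\label{eqn:Intertwine}
\end{equation}
Only $\Oh(n)$ of the vectors $V_{\ell,z}\psi$ meet any one sector. So if a linear map $M$ sends different sectors to orthogonal subspaces, the Cauchy--Schwarz inequality gives
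\begin{equation}
\|MV_\ell\psi\|^2\le\Oh(n)\max_z\|MV_{\ell,z}\psi\|^2.
\label{eqn:Sectors}
\end{equation}

A \emph{contraction} applies $\bra{\Phi}$ to a $y$ slot and an $x$ slot, in the same record or in different records. A vector is \emph{traceless} if, in each sector, every contraction annihilates it. It is \emph{fresh} if this remains true when the query register is counted as an additional $x$ slot. A fresh vector is annihilated by $V_\ell^\dagger$ for all $\ell\neq0$. A vector is \emph{symmetric} if it is invariant under permutations of the sites.

\begin{lemma}
\label{lemma:Records}
\begin{enumerate}
\item[(i)] For $k,\ell\ne0$, we have $V_k^\dagger V_\ell\psi\approx\delta_{k\ell}\psi$.
\item[(ii)] If $\psi$ is traceless, then $\|\Ev\psi\|=(1+\Oh(n^2/d))\|\psi\|$.
\item[(iii)] Let $\psi$ be fresh, let $\ell$ be any integer, and let $\xi$ be the orthogonal projection of $V_\ell\psi$ onto the traceless vectors. Then $\xi\approx V_\ell\psi$ and $\Ev\xi\approx F_\ell\Ev\psi$.
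\item[(iv)] If $\psi$ is traceless and symmetric, then $\psi\approx\sum_\ell V_\ell\psi_\ell$ for fresh symmetric vectors $\psi_\ell$. Only colors that occur in $\psi$ occur in the summands.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expand $V_k^\dagger V_\ell=d^{-1}\sum_{z,z'}V_{k,z'}^\dagger V_{\ell,z}$. On sectors with $m$ records, the terms with $z=z'$ give $\delta_{k\ell}(1-m/d)$. For $z\ne z'$, the product $V_{k,z'}^\dagger V_{\ell,z}$ has norm $1/d$, the amplitude for teleportation. These terms connect a sector to at most $md$ sectors in either direction, so their total contribution has norm at most $m/d$.

(ii) It suffices to treat one sector, say with $m$ records. Apply eq.~(\ref{eqn:Weingarten}) with $k=2m$. Since $\sum_\pi d^{\mathrm{cycles}(\pi)-k}=\prod_{i<k}(1+i/d)$, a Neumann series shows that $d^k\mathrm{Wg}$ is within $\Oh(k^2/d)$ of the point mass at the identity in $\ell^1$ norm.

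Mark the indices of the conjugate copy of $\psi$ with primes. The unconjugated matrix entries have rows $(y,x')$ and the conjugated ones have rows $(y',x)$. Both have columns $(z_1,\ldots,z_m,z_1,\ldots,z_m)$. A row permutation $\pi$ that matches some $y_i$ with some $x_j$ contributes zero, since $\psi$ is traceless. Each remaining $\pi$ lies in $S_m\times S_m$ and contributes a factor of modulus at most $\|\psi\|^2$; the identity contributes $\|\psi\|^2$. The column permutation $\pi'$ lies in the group generated by the transpositions $(i,m+i)$. These two groups intersect trivially, so each value of $\pi'\pi^{-1}$ occurs at most once. The $\ell^1$ bound now proves (ii).

For the last two parts we need a decomposition within one sector. Denote the contractions by $\partial_p$, and suppose that any two contractions on disjoint slots together annihilate $\chi$. We claim that
\begin{equation}
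\chi=\chi^0+\sum_p\partial_p^\dagger\chi^p,\qquad \|\chi^p-\partial_p\chi\|\le\mathrm{poly}(n)\|\chi\|/d,
\label{eqn:OneLink}
\end{equation}
where $\chi^0$ is traceless and each $\chi^p$ is traceless on its remaining slots. Indeed, for a traceless $\chi^{p'}$, the vector $\partial_p\partial_{p'}^\dagger\chi^{p'}$ equals $\chi^{p}$ if $p=p'$, and vanishes if $p$ and $p'$ are disjoint. If they share one slot, it equals $\chi^{p'}/d$ with one slot renamed. Thus the equations $\sum_{p'}\partial_p\partial_{p'}^\dagger\chi^{p'}=\partial_p\chi$ form a linear system with matrix $I+\Oh(n/d)$ on families of traceless vectors. The right side is such a family, so the system has a solution, which gives eq.~(\ref{eqn:OneLink}). Note that $\chi^0$ is the traceless projection of $\chi$.

(iii) Let $\ell\ne0$. Since $\psi$ is fresh, a contraction annihilates $V_{\ell,z}\psi$ unless it involves the slot $y_z$, in which case the result has norm at most $\|\psi\|/d$. So eq.~(\ref{eqn:OneLink}) applies to every sector of $V_\ell\psi$. By eq.~(\ref{eqn:Sectors}), the vectors $\chi^p$ of all sectors together have norm at most $\mathrm{poly}(n)/d$. This proves $\xi\approx V_\ell\psi$.

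If $p$ joins different records, then $\Ev\partial_p^\dagger\chi^p=0$, because the $w_z$ are orthogonal. If $p$ joins the two slots of site $z$, then $\Ev\partial_p^\dagger\chi^p=\sqrt d\,e_{\ell_z}(\zeta_z)\Ev\chi^p$, where $z$ is regarded as empty in $\chi^p$. By (ii) and eq.~(\ref{eqn:Intertwine}), we get $\|\Ev\xi-F_\ell\Ev\psi\|\le\mathrm{poly}(n)/\sqrt d$.

For $\ell=0$, observe that $\|F_0\Ev\psi\|=\|F_1\Ev\psi\|$. By the case $\ell=1$ and the estimates for (i) and (ii), this is within $\mathrm{poly}(n)/\sqrt d$ of $\|\Ev\psi\|$. Since $F_0$ is a projector, $\|\Ev\psi-F_0\Ev\psi\|\le\mathrm{poly}(n)\,d^{-1/4}$.

(iv) Count the query register as an $x$ slot. Of two disjoint contractions at most one involves it, so eq.~(\ref{eqn:OneLink}) applies to $\psi$. It gives
\[
\psi\approx\psi_0+\sum_{\ell\ne0}\sum_zV_{\ell,z}V_{\ell,z}^\dagger\psi,
\]
where $\psi_0$ is the projection of $\psi$ onto the fresh vectors. Each $V_{\ell,z}^\dagger\psi$ is fresh, because its query register was an $x$ slot of $\psi$. By symmetry, its component in a given sector is the same for all sites $z$ that are empty in that sector. Define $\psi_\ell$, sector by sector, as $\sqrt d$ times this common component. On sectors with $m$ records it equals $(1-m/d)^{-1}V_\ell^\dagger\psi$, so it is fresh, symmetric and of norm $\Oh(1)$. Finally, $V_\ell\psi_\ell=\sum_zV_{\ell,z}V_{\ell,z}^\dagger\psi$.
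\end{proof}

Lemma \ref{lemma:Records} tells us how $E$ acts on the database. Given a traceless symmetric $\psi$, decompose it as in (iv), and set
\begin{equation}
\psi'_0=\sigma\psi_0+c\psi_{-1},\qquad \psi'_1=c\psi_0-\sigma\psi_{-1},\qquad \psi'_{\ell+1}=\psi_\ell\quad(\ell\ne0,-1).
\label{eqn:Update}
\end{equation}
Let $\psi'$ be the traceless projection of $\sum_\ell V_\ell\psi'_\ell$. It is symmetric, and $\psi'\approx\sum_\ell V_\ell\psi'_\ell$. Parts (ii) and (iii) give $\Ev\psi\approx\sum_\ell F_\ell\Ev\psi_\ell$, and likewise with primes. Hence eq.~(\ref{eqn:Shift}) implies
\begin{equation}
\Ev\psi'\approx E\Ev\psi.
\label{eqn:Simulate}
\end{equation}
The rule (\ref{eqn:Update}) is invertible, so we can equally well start from $\psi'$ and construct $\psi$.

\subsection{Query Bounds}

\begin{theorem}
Fix $0<\epsilon<1$ and $0<\gamma\le s/4$. Any algorithm for the closest Clifford problem makes at least $2n/s-\Oh(\sqrt n)$ queries to $U$ and $U^\dagger$. If it never queries $U^\dagger$, it makes at least $2n/s^2-\Oh(\sqrt n)$ queries. Both bounds hold when the queries can be coherently controlled.
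\label{thm:Lower}
\end{theorem}

\begin{proof}
Let $\lambda=\sigma$ in the first case and $\lambda=\sigma^2$ in the second. It is enough to show that the number $t$ of queries is at least $2n/\lambda-\Oh(\sqrt n)$, and we may assume $t\le2n/\lambda$. Defer all measurements, and run the algorithm on the oracle (\ref{eqn:Hard}) with $C$ held in uniform superposition in $\mathbb{C}^G$.

We follow the run with a traceless symmetric vector, starting from the empty database. The algorithm's own gates act on it directly. A forward query takes $\psi$ to $\Ch\psi'$, and an inverse query takes $\Ch\psi'$ to $\psi$. By eq.~(\ref{eqn:Simulate}) and the unitarity of the true evolution, the image of this vector under $\Ev$ stays negligibly close to the true state. Each query increases the number of records and the size of the colors by at most one. Without inverse queries, no negative color ever appears.

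\emph{The weight.} Let $\Theta$ be the unitary which, controlled on $\ket{C}$, applies $C^*$ to the $y$ slot of every record of positive color and $C$ to the $x$ slot of every record of negative color. It commutes with $\Ch$. For $\ell>0$,
\begin{equation}
\Theta V_\ell\Theta^\dagger=\Ch^\dagger V_\ell,\qquad \Theta V_{-\ell}\Theta^\dagger=V_{-\ell}\Ch.
\label{eqn:Gauge}
\end{equation}
Let $\nu$ be the sum of $|\ell_z|-1$ over all records, and define
\[
\Lambda_j=\Theta^\dagger\,\phi(2^{-j-\nu}R)\,\Theta,\qquad \Lambda'_j=\Ch^\dagger\Lambda_j\Ch.
\]
The \emph{weight} of $\psi$ is $\qf{\psi}{\Lambda_0}$. Since $\Lambda_0$ acts only on $\mathbb{C}^G$ and the database, the algorithm's gates preserve the weight. For the same reason, we may treat each branch of a controlled query separately.

\emph{One query.} Adding a record of color $\pm\ell$ raises $\nu$ by $\ell-1$. It also leaves the query register maximally entangled with the new $y$ slot. So eqs.~(\ref{eqn:Gauge}), (\ref{eqn:Saturate}) and (\ref{eqn:Sectors}) give, for $\ell>0$,
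\begin{align*}
\Lambda'_0V_\ell&=V_\ell\Lambda_{\ell-1},&\Lambda_0V_\ell&\approx V_\ell\Lambda_\ell,\\
\Lambda_0V_{-\ell}&=V_{-\ell}\Lambda'_{\ell-1},&\Lambda'_0V_{-\ell}&\approx V_{-\ell}\Lambda'_\ell.
\end{align*}
Let $W$ be the weight of $\psi$ and $W'$ that of $\Ch\psi'$. Expand both with these relations. The cross terms are negligible, by Lemma \ref{lemma:Records}(i) and the freshness of $\psi_0$ and $\psi'_0$. We obtain
\begin{align*}
W&\approx\qf{\psi_0}{\Lambda_0}+\sum_{\ell>0}\Big(\qf{\psi_\ell}{\Lambda_\ell}+\qf{\psi_{-\ell}}{\Lambda'_{\ell-1}}\Big),\\
W'&\approx\qf{\psi'_0}{\Lambda'_0}+\sum_{\ell>0}\Big(\qf{\psi'_\ell}{\Lambda_{\ell-1}}+\qf{\psi'_{-\ell}}{\Lambda'_\ell}\Big).
\end{align*}
Every component that eq.~(\ref{eqn:Update}) merely shifts contributes equally to $W$ and $W'$. The other two are mixed by an orthogonal matrix, so
\[
\Sigma\equiv\qf{\psi_0}{\Lambda_0}+\qf{\psi_{-1}}{\Lambda_0}=\qf{\psi'_0}{\Lambda_0}+\qf{\psi'_1}{\Lambda_0}.
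\]
Writing $\Delta=\Lambda'_0-\Lambda_0$, we are left with
\begin{equation}
W'-W\approx\qf{\psi'_0}{\Delta}-\qf{\psi_{-1}}{\Delta}
=\begin{pmatrix}\psi_0\\ \psi_{-1}\end{pmatrix}^{\!\dagger}
\left[\begin{pmatrix}\sigma^2&\sigma c\\ \sigma c&-\sigma^2\end{pmatrix}\otimes\Delta\right]
\begin{pmatrix}\psi_0\\ \psi_{-1}\end{pmatrix}.
\label{eqn:Rate}
\end{equation}
The $2\times2$ matrix has eigenvalues $\pm\sigma$. Without inverse queries $\psi_{-1}=0$, and only its entry $\sigma^2$ matters.

Eq.~(\ref{eqn:Lipschitz}), for both choices of $\Bh$, gives $2^{-\theta}\Lambda_0\preceq\Lambda'_0\preceq2^\theta\Lambda_0$. Hence $\pm\Delta\preceq(2^\theta-1)\Lambda_0$. Up to negligible terms, it follows that
\[
|W'-W|\le\lambda(2^\theta-1)\Sigma,\qquad \Sigma\le2^\theta\min(W,W').
\]
A query in either direction thus multiplies the weight by at most $1+\lambda2^\theta(2^\theta-1)\le2^{\lambda\theta+\Oh(1/n)}$ and adds a negligible amount. By Lemma \ref{lemma:SOS}, the initial weight is at most $\phi(d^4)\le2^{10-2\sqrt n}$. The final weight is therefore at most
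\begin{equation}
2^{(\lambda t-2n)/\sqrt n+\Oh(1)}.
\label{eqn:FinalWeight}
\end{equation}

\emph{The end of the run.} Let $\psi$ be the final vector. Let $\Pi_{\rm win}$ project onto the event that the output register names $C$ up to phase. This projector commutes with $\Ev$ and $\Theta$, so Lemma \ref{lemma:Records}(ii) gives $\|\Pi_{\rm win}\Theta\psi\|^2\ge2/3-o(1)$.

Let $\Pi_>$ be the spectral projector of $R$ for eigenvalues above $\beta$. Since $\Pi_>\preceq R/\beta$, its diagonal entries are $o(1)$. Each output names at most eight elements of $G$, so $\|\Pi_{\rm win}\Pi_>\|=o(1)$. Consequently $\|(I-\Pi_>)\Theta\psi\|^2\ge2/3-o(1)$. As $\phi(2^{-\nu}R)\succeq2^{-\theta}(I-\Pi_>)$, the final weight is at least $1/2$ for large $n$. Comparison with eq.~(\ref{eqn:FinalWeight}) gives $\lambda t\ge2n-\Oh(\sqrt n)$.
\end{proof}

\subsection{Discussion}

Both constants in eq.~(\ref{eqn:Main}) come from the matrix in eq.~(\ref{eqn:Rate}). A forward query applies $C$ with amplitude $\sigma$ and otherwise creates a record, into which $\Theta$ absorbs $C$. Progress is then made at the rate $\sigma^2$. An inverse query creates a record of color $-1$, which a later forward query can erase coherently. This interference raises the best possible rate to the eigenvalue $\sigma$.

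On the hard instances, every Clifford other than $C$ has overlap at most $s/\sqrt2+o(1)$ with $U$. Theorem \ref{thm:Lower} therefore also applies to agnostic tomography, when the best overlap is at least $s$ and the task is to find a Clifford whose overlap is within $s/4$ of the best.

\section{Algorithms That Attain The Bounds}

We first learn a few stabilizers of $\choi{C}$ and use them to filter the error out of $\choi{U}$. What remains is to produce filtered copies at the highest possible rate.

\subsection{Filtering}

A \emph{check} is a pair $(g,h)$ of Hermitian elements of $\Pn$. It acts on matrices by $A\mapsto hAg$, that is, as the Pauli $h\otimes g^T$ on Choi vectors. A \emph{filter} is the projector $\Pi$ onto the joint $+1$ eigenspace of a list of commuting checks. A check is \emph{correct} if $h=CgC^\dagger$. Write $U=C\sum_Nu_NN$, where $N$ ranges over $\{I,X,Y,Z\}^{\otimes n}$. A filter made of correct checks deletes exactly those terms for which $N$ anticommutes with one of its Paulis $g$.

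For any filter, $A=\Pi U$ is an average of unitaries, each of which is $U$ with Paulis on either side. So $\|A\|\le1$. One query applies $A$ as a heralded operation: select the Paulis with an ancilla in uniform superposition, and afterwards project the ancilla onto that superposition.

The Twin-$A$ circuit of ref.~\cite{sg} applies $A\otimes A$ to a Bell state $\choi{P}$ and measures in the Bell basis. Since $(A\otimes A)\choi{P}=\choi{APA^T}$, it passes both heralds and returns the Pauli $Q$ with probability $|\langle Q,APA^T\rangle|^2$. In this section $P$ and $Q$ range over $\{I,X,Y,Z\}^{\otimes n}$, and their products are taken up to phase.

\begin{lemma}
Under the promise (\ref{eqn:Promise}), a polynomial-time algorithm with $\Oh(\log^2n)$ queries to $U$ finds, with probability at least $0.9$, a filter satisfying $\|\Pi U-u_IC\|_2\le n^{-2}$ and $\|\Pi U\|_2\ge s$.
\label{lemma:Filter}
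\end{lemma}

\begin{proof}
Let $\eta>0$ be a constant that is sufficiently small in terms of $s$ and $\gamma$. The constants in $\Oh(\eta)$ and $\Oh(\sqrt\eta)$ below depend only on $s$.

\emph{First stage: a short list of filters.} Run the Twin-$U$ circuit on a uniformly random $P$, and call the run good if it returns $CPC^T$. Given $P$, this has probability $|f(P)|^2$, where
\[
f(P)=\langle CPC^T,UPU^T\rangle=\sum_N\pm u_N^2\,\chi_N(P).
\]
Here the sign is defined by $N^T=\pm N$, and $PNP=\chi_N(P)N$. Fix $N\ne I$. On either of the two halves $\chi_N=\pm1$, the mean of $f$ is $u_I^2\pm u_N^2$. Since $CN$ is a Clifford, the promise shows that this has modulus at least $\gamma s$. So with probability at least $p=\gamma^2s^2/2$, a run is good and has $P$ in a prescribed half.

For any constant $k$, a constant number of runs contains $k+1$ good ones with probability $0.99$. Let the first of these be $(P_0,Q_0),\ldots,(P_k,Q_k)$. With suitable phases, the $k$ pairs $(P_iP_0,Q_iQ_0)$ are correct checks. Each $N\ne I$ survives them with probability at most $(1-p)^k$. By Markov's inequality we can choose $k$ so that, with probability $0.99$, their filter satisfies $\|\Pi U-u_IC\|_2\le\eta$. Trying all choices of runs and signs gives a constant-size list that contains this filter.

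\emph{Second stage: choosing a filter.} For each filter on the list, put
\[
A=\Pi U,\qquad \alpha=\|A\|_2,\qquad \mu=\Ex_P\max_Q|\langle Q,APA^T\rangle|.
\]
A constant number of samples estimates every $\alpha$, $\alpha^2$ and $\mu$ to within $\eta$ with probability $0.99$. Among the filters whose estimate of $\alpha^2-\mu$ is at most $5\eta$, choose the one with the largest estimate of $\alpha$. The filter from the first stage has $\alpha\ge|u_I|$ and $\alpha^2-\mu\le3\eta$. The chosen filter therefore has $\alpha\ge|u_I|-2\eta$ and $\alpha^2-\mu\le7\eta$.

We show that its normalized output $B=A/\alpha$ is close to $C$, by an argument familiar from stabilizer testing \cite{gnw}. Let $Q_P$ attain the maximum in $\mu$. Since $\langle Q,APA^T\rangle=\alpha^2\langle B^*,QBP\rangle$, the mean square distance from $Q_PBP$ to $B^*$, minimized over phases, is $\Oh(\eta)$. For each Pauli $g$, there is thus a $P$ for which the squared distances at $P$ and at $Pg$ are both $\Oh(\eta)$. Comparing the two gives a check $(g,h_g)$ with $\langle B,h_gBg\rangle\ge1-\Oh(\eta)$.

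Anticommuting Paulis cannot both have expectation above $1/\sqrt2$, so these $d^2$ checks commute. Up to signs they form a maximal stabilizer group on $2n$ qubits. The signs are consistent, because a product of two checks still has positive expectation. Let $\choi{C'}$ be the state they stabilize. The relations $h_gC'g=C'$ show that $C'^\dagger C'$ commutes with every $g$, so $C'$ is unitary, and then that $C'$ is a Clifford. Averaging the checks gives $|\langle C',B\rangle|^2\ge1-\Oh(\eta)$.

Since $\Pi B=B$, the stabilizer state $\choi{C'}$ passes the filter with probability above $1/2$, and hence with certainty. Therefore $|\langle C',U\rangle|=|\langle C',A\rangle|\ge|u_I|-\Oh(\eta)$, and the gap forces $C'\propto C$.

\emph{Third stage: sharpening the filter.} Up to phase, $\|A-\alpha C\|_2=\Oh(\sqrt\eta)$. Because $\|A\|\le1$, the matrix $APA^T$ is within $\Oh(\sqrt\eta)$ of $\alpha^2CPC^T$, up to phase, for every $P$. So the heralds of the Twin-$A$ circuit succeed with constant probability, and at least $2/3$ of the heralded outputs are $CPC^T$. As in ref.~\cite{sg}, majority votes on the inputs $g$ and $I$ determine $CgC^\dagger$ up to sign. Measuring the resulting check on copies of $\choi{B}$ determines the sign. With $\Oh(\log n)$ queries we obtain the correct check for a given $g$, except with probability $1/n$.

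Do this for $\lceil5\log_2n\rceil$ uniformly random Paulis $g$. The filter made of their correct checks has $\Ex\|\Pi U-u_IC\|_2^2\le n^{-5}$ and $\|\Pi U\|_2\ge|u_I|\ge s$. Markov's inequality completes the proof.
\end{proof}

\subsection{Producing Filtered Copies}

Measuring the filter on $\choi{U}$ yields filtered copies at the rate $s^2$ or better. With the inverse, the rate can be raised to $s$.

\begin{lemma}
Let $\mathcal U$ be an oracle, $\Phi$ a known state, and $\Pi$ a known projector with $\|\Pi\,\mathcal U\Phi\|=s+o(1)$ as $m\to\infty$. With probability $1-o(1)$, we can prepare $m$ copies of the normalized state $\chi\propto\Pi\,\mathcal U\Phi$ using $(1+o(1))m/s$ uncontrolled queries to $\mathcal U$ and $\mathcal U^\dagger$.
\label{lemma:Amplify}
\end{lemma}

\begin{proof}
Suppose first that the amplitude is exactly $s$. Define unit vectors $\chi^\perp$ and $\Phi^\perp$ by $\mathcal U\Phi=s\chi+\epsilon\chi^\perp$ and $\mathcal U\Phi^\perp=\epsilon\chi-s\chi^\perp$. With $r=\epsilon/(1+s)$, we have
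\[
\mathcal U(\Phi+r\Phi^\perp)=\chi+r\chi^\perp,\qquad \mathcal U^\dagger(\chi^\perp-r\chi)=r\Phi-\Phi^\perp.
\]
Fix a large integer $J$. Attach a label register with values $+$, $-$, $\mathrm{in}_j$ and $\mathrm{out}_j$ for $1\le j\le J$, and put $\kappa=(1-r^4)^{-1/2}$. Round $j$ has two steps.
\begin{enumerate}
\item Apply $\mathcal U$ on label $+$ and $\mathcal U^\dagger$ on label $-$. Then exchange these two labels.
\item On the span of $\Phi$, rotate the plane of the labels $\mathrm{in}_j,+$ so that $\ket{\mathrm{in}_j}+\kappa r^2\ket{+}$ goes to $\kappa\ket{+}$. On the complement of $\Phi$, flip the sign of label $+$. On the range of $\Pi$, rotate the plane of $\mathrm{out}_j,-$ so that $\kappa\ket{-}$ goes to $\ket{\mathrm{out}_j}-\kappa r^2\ket{-}$.
\end{enumerate}
Substitution shows that round $j$ takes $\ket{\mathrm{in}_j}\Phi+v$ to $\ket{\mathrm{out}_j}\chi+v$, where
\[
v=\kappa\ket{+}(\Phi+r\Phi^\perp)+\kappa r\ket{-}(\chi^\perp-r\chi),\qquad \|v\|^2=\frac{1+r^2}{1-r^2}=\frac1s.
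\]
Following ref.~\cite{bjy}, run the $J$ rounds on $J^{-1/2}\sum_j\ket{\mathrm{in}_j}\Phi$. Adding and subtracting $v/\sqrt J$ shows that the final label is some $\mathrm{out}_j$ with probability $1-\Oh(1/J)$. In that event the register holds exactly $\chi$.

Let $L$ be the compression of a round to the span of $\ket{+}\Phi$, $\ket{+}\Phi^\perp$, $\ket{-}\chi$ and $\ket{-}\chi^\perp$. After $j$ rounds, the part of the state with labels $\pm$ is $(v-L^jv)/\sqrt J$. A vector whose norm is preserved by $L$ is mapped into the span of $\ket{+}\Phi^\perp$ and $\ket{-}\chi^\perp$. Every nonzero vector in that span loses norm under $L$, since $\epsilon>0$. Hence $\|L^2\|<1$. If $p_{j,\pm}$ is the probability of label $\pm$ at the start of round $j$, it follows that
\[
\sum_j(p_{j,+}+p_{j,-})=1/s+\Oh(1/J).
\]
If the true amplitude is $s+o(1)$, all these probabilities change by $o(1)$, and the output is still exactly $\chi$.

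Now run $m'=(1+\Oh(1/J))m$ copies in parallel, enough for $m$ of them to succeed with probability $1-o(1)$. In round $j$, make $\lceil(p_{j,+}+J^{-2})m'\rceil$ forward queries and $\lceil(p_{j,-}+J^{-2})m'\rceil$ inverse queries. Coherently route into them the copies with the corresponding label. By Hoeffding's inequality, the component in which the queries run out has norm $o(1)$.

Apply all unused queries to a single spare register. That register holds $\mathcal U^e\ket{0}$, where $e$ is the number of forward queries so far, minus the number of inverse queries, minus the number of copies labeled $-$ or $\mathrm{out}_j$. Step 2 does not change $e$. The true state is thus the ideal one with a function of the labels attached, and attaching it commutes with step 2 and with the final measurement of the labels. The total number of queries is $(1/s+\Oh(1/J))m$. Letting $J$ grow sufficiently slowly proves the Lemma.
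\end{proof}

\begin{theorem}
Fix $0<\epsilon<1$ and $0<\gamma\le s/4$. The closest Clifford problem can be solved in polynomial time with $2n/s^2+\Oh(\sqrt n)$ queries to $U$, or with $2n/s+o(n)$ queries to $U$ and $U^\dagger$. Neither algorithm uses controlled queries.
\label{thm:Upper}
\end{theorem}

\begin{proof}
Find the filter of Lemma \ref{lemma:Filter}. Up to phase, the normalized state $\chi\propto\Pi\choi{U}$ is within $\Oh(n^{-2})$ of the $2n$-qubit stabilizer state $\choi{C}$. Given $2n+8$ copies of $\chi$, the learner of ref.~\cite{cclw} therefore returns $C$ with probability at least $15/16-o(1)$.

Without the inverse, measure $\Pi$ on copies of $\choi{U}$. Each passes with probability at least $s^2$, so $2n/s^2+\Oh(\sqrt n)$ attempts give enough copies with probability $0.99$.

With the inverse, first spend $\lceil\sqrt n\rceil$ queries to obtain an estimate $\alpha$ of $\|\Pi U\|_2\ge s$ with error $o(1)$. Append to $\ket{\Phi}$ a qubit with amplitude $\min(1,s/\alpha)$ on $\ket{0}$, and replace $\Pi$ by $\Pi\otimes\ketbra{0}{0}$. The amplitude is now $s+o(1)$, and Lemma \ref{lemma:Amplify} supplies the copies with $2n/s+o(n)$ queries and polynomially many other gates.

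In both cases the overall success probability exceeds $2/3$ for large $n$.
\end{proof}

\section{Conclusion}

Theorems \ref{thm:Lower} and \ref{thm:Upper} establish eq.~(\ref{eqn:Main}), and so determine to leading order how far the robust algorithm of Skaras and Ginsparg can be improved. At the edge $\epsilon=1/(2\sqrt2)$ of its range, the optimum is $16n/7\approx2.29n$ queries without the inverse and $2\sqrt{8/7}\,n\approx2.14n$ with it. Under the gap promise, the ratio of the two leading constants grows without bound as $\epsilon$ approaches one.

Our bounds treat $\epsilon$ and $\gamma$ as constants, and they do not cover queries to $U^T$ or $U^*$. Our algorithms also hold $\Theta(n)$ Choi states at once, whereas the twin circuit needs only $2n$ qubits. We do not know the optimal constants when memory is limited to $\Oh(n)$ qubits.

\begin{thebibliography}{99}
\bibitem{low} R. A. Low, Learning and testing algorithms for the Clifford group, Phys. Rev. A \textbf{80}, 052314 (2009).
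\bibitem{sg} T. Skaras and P. Ginsparg, Process tomography for Clifford unitaries, arXiv preprint (May 2025).
\bibitem{cclw} R. Chang, M. C. Caro, M. Larocca, and M. West, Sample-optimal learning of stabilizer states, arXiv:2609.10974 (2026).
\bibitem{gikl} S. Grewal, V. Iyer, W. Kretschmer, and D. Liang, Improved stabilizer estimation via Bell difference sampling, in \emph{Proc. STOC} (2024).
\bibitem{cgyz} S. Chen, W. Gong, Q. Ye, and Z. Zhang, Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation, in \emph{Proc. STOC} (2025).
\bibitem{djjmp} A. Dutt, D. Jacobs, J. Jeang, S. Mehraban, and V. Podolskii, Learning Clifford-structured quantum unitaries and Hamiltonians, arXiv:2608.09912 (2026).
\bibitem{spalek} R. \v{S}palek, The multiplicative quantum adversary, in \emph{Proc. CCC} (2008).
\bibitem{zhandry} M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, in \emph{Proc. CRYPTO} (2019).
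\bibitem{mh} F. Ma and H.-Y. Huang, How to construct random unitaries, in \emph{Proc. STOC} (2025).
\bibitem{tw} E. Tang and J. Wright, Amplitude amplification and estimation require inverses, arXiv:2507.23787 (2025).
\bibitem{bjy} A. Belovs, S. Jeffery, and D. Yolcu, Taming quantum time complexity, Quantum \textbf{8}, 1444 (2024).
\bibitem{dlr} B. Dubus, J. Ladeuze, and J. Roland, Optimal transducers using symmetries, arXiv:2610.02133 (2026).
\bibitem{cag} A. Cornelissen, S. Apers, and S. Gribling, Improved quantum volume estimation with transducers and amortized quantum walks, arXiv:2609.40217 (2026).
\bibitem{cs} B. Collins and P. \'Sniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Commun. Math. Phys. \textbf{264}, 773 (2006).
\bibitem{gnw} D. Gross, S. Nezami, and M. Walter, Schur--Weyl duality for the Clifford group with applications, Commun. Math. Phys. \textbf{385}, 1325 (2021).
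\end{thebibliography}

\end{document}
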